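# Higher-Order Optimality of Multistream Changepoint Detection in General Stochastic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a change affects an unknown subset of dependent, non-stationary data streams, mixture procedures are known to minimize the expected detection delay up to a factor $1+o(1)$ as the false alarm probability $\alpha$ vanishes. We study the additive excess delay. Under the usual tail conditions, no better rate holds at every $\alpha$. After averaging over $|\log\alpha|$, however, the same conditions yield a higher-order theory. For a known post-change parameter and linear growth of information, the mean excess delay is bounded. For an unknown parameter, one Bayes-type mixture procedure matches every competitor, at almost every parameter value, up to a term smaller than the usual second-order term. We find the second-order term exactly in two autoregressive examples. If information grows like $n^\gamma$ and $d$ signal amplitudes are unknown, its coefficient is $(d-1)/2+\min(1/2,1/\gamma)$.

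## 1 Introduction

Epidemic surveillance, network security and multichannel sensing all require monitoring many data streams for a change that may affect only some of them. The data in such problems are usually dependent, and the signal often grows or fades after it appears.

Specifically, $N$ streams are observed sequentially. At an unknown time $\nu$, the law of an unknown subset $\mathsf B$ of streams changes, and the new law involves an unknown parameter $\theta$. We seek a stopping time with a small expected delay for every $(\nu,\mathsf B,\theta)$, subject to a bound $\alpha$ on the weighted probability of false alarm.

For i.i.d. data, higher-order results are well developed. Pollak [13] found the cost of an unknown parameter, of order $\log|\log\alpha|$, for one-sided tests. Siegmund and Yakir [15] solved the corresponding minimax detection problem in multidimensional exponential families. Fellouris and Sokolov [4] obtained a bounded minimax excess delay for multiple streams with known distributions. Fuh and Tartakovsky [5] derived higher-order approximations for hidden Markov models. These results rely on a random walk or Markov structure.

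For general models, the results known to us are of first order. Tartakovsky [16] treated multiple streams when the log-likelihood ratio (LLR) grows linearly. Liang, Tartakovsky and Veeravalli [8] and Huang, Lee and Xie [6] proved first-order minimax optimality for independent non-stationary observations. The closest work is that of Tartakovsky and Spivak [17]. Their main result, Theorem 5, assumes that the LLR grows like $I\psi(n)$ with $\psi(x)\ge x$, and that the exponential rate of the prior tail vanishes. It states that a double-mixture Shiryaev–Roberts (SR) rule attains the minimal delay $\Psi(|\log\alpha|/I)$ up to a factor $1+o(1)$, where $\Psi=\psi^{-1}$. They regard higher-order approximations as out of reach in this generality [17, Sec. 6.2].

In the present paper, we bound the difference between the delay of a procedure and the minimal delay without expanding either one. We call this difference the *regret*. Proposition 1 shows that the hypotheses of [17] permit no improvement of the rate at every $\alpha$. We therefore average the regret over the levels $\alpha\approx e^{-1},\dots,e^{-L}$. With $n_L$ denoting the first-order delay at the last level, the results are as follows.

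1. For a known parameter, a mean regret of $O(\Psi(L)/L)+o(1)$ is attainable (Theorem 4).
2. For an unknown parameter, one procedure is first-order optimal without either of the above restrictions on $\psi$ and the prior. At almost every $\theta$, no competitor improves its mean regret by more than $O(n_L\log\log L/L)+o(1)$. In regular $d$-parameter models, its mean regret is at most $(d/2+o(1))\,n_L\log L/L+o(1)$ (Theorem 5, the main result).
3. A lower bound valid for all procedures (Theorem 2) leads to exact constants in both example models of [17]. The classical constant $d/2$ fails when information grows like $n^\gamma$ with $\gamma>2$.
4. Explicit threshold rules attain the order $n_L\log L/L$ (Theorem 6). In the Gaussian signal model, their regret vanishes without any averaging if $\psi(n)/(n\log n)\to\infty$. No procedure achieves this if $\psi(n)=O(n\log n)$.

Section 2 develops the general theory, Section 3 treats the examples, and Section 4 contains remarks and open problems.

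## 2 Higher-Order Theory of Multistream Change Detection for General Non-i.i.d. Models

### 2.1 The Multistream Model and Notation

We use the model of [17]. Let $\mathbf X_n=(X_n(1),\dots,X_n(N))$ and $\mathscr F_n=\sigma(\mathbf X_1,\dots,\mathbf X_n)$. Under $\mathsf P_\infty$ there is no change. Under $\mathsf P_{k,\mathsf B,\theta}$, the last pre-change observation is $\mathbf X_k$, the affected set $\mathsf B$ belongs to a class $\mathscr P$ of subsets of $\{1,\dots,N\}$, and $\theta\in\Theta$. Dependence in time and across streams is arbitrary.

These measures are assumed equivalent on each $\mathscr F_n$. Let $LR_{\mathsf B,\theta}(k,n)$ be the density of $\mathsf P_{k,\mathsf B,\theta}$ with respect to $\mathsf P_\infty$ on $\mathscr F_n$. It equals 1 for $n\le k$, and we assume it is jointly measurable in $\theta$ and the data. For positive probabilities $p_{\mathsf B}$ and a probability measure $W$ on $\Theta$, put
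$$
\Lambda_{\mathsf B}(k,n)=\int_\Theta LR_{\mathsf B,\vartheta}(k,n)\,dW(\vartheta),\qquad
\Lambda_{\mathbf p,W}(k,n)=\sum_{\mathsf B\in\mathscr P}p_{\mathsf B}\Lambda_{\mathsf B}(k,n).
$$

When $(k,\mathsf B,\theta)$ is fixed, we write $\mathsf P$ and $\mathsf E$ without subscripts and set
$$
\lambda_n=\log LR_{\mathsf B,\theta}(k,k+n),\qquad \bar\lambda_n=\log\Lambda_{\mathsf B}(k,k+n),\qquad \rho_n=\lambda_n-\bar\lambda_n .
$$
Both $e^{-\lambda_n}$ and $e^{-\rho_n}$ are $\mathsf P$-martingales with mean one. Constants and $o(\cdot)$ terms may depend on $(k,\mathsf B,\theta)$.

### 2.2 Optimality Criterion

The prior $\pi^\alpha=\{\pi^\alpha_k\}$ of the change point has positive entries and may depend on $\alpha$. Let $\Pi^\alpha(n)=\sum_{k\ge n}\pi_k^\alpha$, $\Pi^\alpha(\infty)=0$ and $H^\alpha(n)=-\log\Pi^\alpha(n)$. For a stopping time $T$ with values in $\{0,1,\dots,\infty\}$, define
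$$
\mathsf{PFA}_\alpha(T)=\sum_{k\ge0}\pi^\alpha_k\,\mathsf P_\infty(T\le k)=\mathsf E_\infty\Pi^\alpha(T),\qquad
\mathbb C(\alpha)=\{T:\mathsf{PFA}_\alpha(T)\le\alpha\}.
$$
For a fixed prior we write simply $\Pi$, $H$ and $\mathsf{PFA}$. Since $\Pi^\alpha$ is decreasing,
$$
\mathsf P_\infty(T\le n)\le\alpha/\Pi^\alpha(n)\qquad\text{for }T\in\mathbb C(\alpha).\tag{1}
$$

The delay is $\mathsf{EDD}(T)=\mathsf E[T-k\mid T>k]$, taken to be 0 if $\mathsf P(T>k)=0$. We also use
$$
D(T)=\mathsf E(T-k)^+=\sum_{n\ge0}\mathsf P(T>k+n),\qquad D^m(T)=\sum_{n=0}^{m-1}\mathsf P(T>k+n).
$$
For $T\in\mathbb C(\alpha)$,
$$
D^m(T)\le D(T)\le\mathsf{EDD}(T)\le \frac{D(T)}{1-\alpha/\Pi^\alpha(k)},\tag{2}
$$
where the last inequality follows from (1) and requires $\alpha<\Pi^\alpha(k)$.

Fix arbitrary levels $\alpha_j\in(e^{-j-1},e^{-j}]$, $j\ge1$. An index $j$ or $L$ in place of $\alpha$ stands for $\alpha_j$ or $\alpha_L$. A sequence $\mathbf T=\{T_j\}$ is *feasible* if $T_j\in\mathbb C(\alpha_j)$ for all $j$. The regret and the mean regret are
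$$
\mathcal R_\alpha(T)=\mathsf{EDD}(T)-\inf_{T'\in\mathbb C(\alpha)}\mathsf{EDD}(T'),\qquad
\overline{\mathcal R}_L(\mathbf T)=\frac1L\sum_{j=1}^L\mathcal R_{\alpha_j}(T_j).
$$
As in [17], the infimum is taken separately for each $(k,\mathsf B,\theta)$, so the benchmark is tuned to all three. Regrets are nonnegative, so a bound on their mean also controls most individual levels.

### 2.3 Multistream Changepoint Detection Procedures

Put
$$
w_k=\frac1{(k+1)(k+2)},\qquad v_n=\frac1{(n+4)\log^2(n+4)},\qquad S(n)=\sum_{k=0}^n w_k\Lambda_{\mathbf p,W}(k,n).
$$
Then $\sum_{k\ge0}w_k=1$, $\sum_{n\ge0}v_n<1$ and $\mathsf E_\infty S(n)\le1$.

#### 2.3.1 Bayes-Type Procedures

For $c>0$, let $T_{\alpha,c}$ minimize
$$
J_{\alpha,c}(T)=\mathsf{PFA}_\alpha(T)+c\,G(T),\qquad G(T)=\mathsf E_\infty\sum_{n<T}v_nS(n).
$$
A minimizer exists by the following fact from optimal stopping theory [1, Ch. 4]. If nonnegative, integrable, adapted losses $Y_n$ converge a.s. to $Y_\infty\in[0,\infty]$, then the infimum of $\mathsf E_\infty Y_T$ over extended stopping times is attained.

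Let $c_\alpha$ be the largest $c\in\{1,e^{-1},e^{-2},\dots\}$ with $T_{\alpha,c}\in\mathbb C(\alpha)$; it exists by Lemma 1. Our main procedure is
$$
T^*_\alpha=T_{\alpha,c_\alpha}.
$$
It does not depend on $k$, $\mathsf B$, $\theta$ or $\psi$. When $\theta$ is known, we take $W$ to be the point mass at $\theta$, replace $v_n$ by 1, and denote the resulting procedure by $T^\circ_\alpha$.

#### 2.3.2 Threshold Procedures

We also consider two explicit rules:
$$
\widetilde T_\alpha=\inf\{n\ge0:S(n)\ge\Pi^\alpha(n)/\alpha\},
$$
$$
T^{\rm SR}_\alpha=\inf\Big\{n\ge1: r\Lambda_{\mathbf p,W}(0,n)+\sum_{k=0}^{n-1}\Lambda_{\mathbf p,W}(k,n)\ge\frac{r+\bar\nu}{\alpha}\Big\}.
$$
The first is the double-mixture Shiryaev rule of [16], with the weights $w_k$ in place of the prior. The second is the rule of [17], with head start $r\ge0$ and prior mean $\bar\nu<\infty$. It belongs to $\mathbb C(\alpha)$ by [17, Lemma 1].

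### 2.4 Asymptotic Optimality of the Mixture Procedures

#### 2.4.1 Basic Conditions

The following two conditions are in force throughout.

**CP.** For each $n$, $\Pi^\alpha(n)$ does not decrease as $\alpha$ decreases.

**C0.** The function $\psi$ is an increasing bijection of $[0,\infty)$ with inverse $\Psi$, and $\liminf_{x\to\infty}\psi(ax)/\psi(x)>1$ for every $a>1$.

Condition CP admits every fixed prior, as well as geometric priors whose parameter decreases with $\alpha$. It gives $\alpha_j/\Pi^{\alpha_j}(k)=O(e^{-j})$. Hence, by (2), a feasible sequence satisfies
$$
\sum_j[\mathsf{EDD}(T_j)-D(T_j)]<\infty\quad\text{if $D(T_j)$ is bounded by a polynomial in $j$.}\tag{3}
$$

Condition C0 admits all positive powers and exponential growth. It is what permits the passage from $\Psi((1\pm\varepsilon)x)$ to $\Psi(x)$, a step also made in [17]; compare condition (G′) of [6]. Iterating C0 with $a=2$ gives constants $C$ and $a_0$ such that
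$$
\Psi(xy)\le Cx^{a_0}\Psi(y),\qquad x,y\ge1.\tag{4}
$$
In particular, $\psi(n)$ eventually exceeds a positive power of $n$.

The basic conditions on the model involve a number $I=I_{\mathsf B,\theta}\in(0,\infty)$ and are required for all $\varepsilon>0$.

**C1.** $\mathsf P\{\lambda_n>(1+\varepsilon)I\psi(n)\}\to0$.

**C2.** $\sum_n q_n(\varepsilon)<\infty$, where $q_n(\varepsilon)=\mathsf P\{\bar\lambda_n<(1-\varepsilon)I\psi(n)\}$.

Condition C1 follows from the right-tail condition of [17, Sec. 2.4.1]. Condition C2 follows from the left-tail condition of [17, Sec. 2.4.6], because
$$\bar\lambda_n\ge\log W(U)+\inf_{\vartheta\in U}\log LR_{\mathsf B,\vartheta}(k,k+n)$$
for every neighborhood $U$ of $\theta$. Since $\mathsf P(\rho_n<-x)\le e^{-x}$, C2 implies
$$
\sum_n\mathsf P\{\lambda_n<(1-\varepsilon)I\psi(n)\}<\infty\qquad\text{for all }\varepsilon>0.\tag{5}
$$

Three further conditions are used only to evaluate the regret. In them $\kappa,\sigma\ge0$, and $Z_n=\lambda_n+H^\alpha(k+n)$.

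**C3.** $\mathsf E\rho_n^+\le(\kappa+o(1))\log\psi(n)$.

**C4.** $\mathsf P\{\rho_n<(\kappa-\varepsilon)\log\psi(n)\}\to0$ for all $\varepsilon>0$.

**C5** (for a fixed prior). For all $\varepsilon>0$, we have $m^{-1}\sum_{n=1}^m\mathsf P(\lfloor Z_n\rfloor\in\mathcal E)\to0$ as $m\to\infty$, uniformly over sets $\mathcal E\subset\mathbb Z$ with $|\mathcal E|\le\psi(m)^{1-\sigma-\varepsilon}$.

The quantity $\mathsf E\rho_n$ is the redundancy of the mixture, and $\kappa=d/2$ in regular $d$-parameter models (see [2] and Lemma 3). Condition C5 says that $Z_n$ does not spend much time in a small deterministic set.

For $0\le\varepsilon<1/2$, define
$$
m_\alpha(\varepsilon)=\min\{n\ge1:(1-2\varepsilon)I\psi(n)+H^\alpha(k+n)\ge|\log\alpha|\},\qquad n_\alpha=m_\alpha(0).
$$
By CP, $n_\alpha\to\infty$ as $\alpha\to0$. By (4), $m_\alpha(\varepsilon)$ is at most polynomial in $|\log\alpha|$. By C0, for each $\delta>0$ there is $\varepsilon>0$ with $(1-2\varepsilon)\psi((1+\delta)x)\ge\psi(x)$ for large $x$. For this $\varepsilon$ and small $\alpha$,
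$$
n_\alpha\le m_\alpha(\varepsilon)\le(1+\delta)n_\alpha+1.\tag{6}
$$

#### 2.4.2 Heuristic Argument

Plot the delay against $|\log\alpha|$. If a procedure loses $\rho$ units of log-likelihood, its curve should be the optimal curve shifted horizontally by $\rho$. The vertical gap depends on the local slope, which a law of large numbers does not control. The area between the curves, however, is the shift times the height, about $\rho\,n_L$, whatever their shape. This suggests a mean regret of $\rho\,n_L/L$, with $\rho\approx\kappa\log L$. The proofs below do not rely on this picture.

Several ingredients of the proofs have precedents. Lorden [10] integrated over the boundary to bound the overshoot of a random walk. Frequentist bounds are derived from Bayes rules in [11, 12] and, recently, in [9]. The almost-everywhere arguments are modeled on Rissanen's lower bound for redundancy [14] and on the almost-everywhere efficiency of Bayes mixtures [3].

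#### 2.4.3 Asymptotic Lower Bounds

For $T\in\mathbb C(\alpha)$, a change of measure at time $k+n$, together with (1), gives
$$
\mathsf P\{T\le k+n,\ Z_n<|\log\alpha|-x\}\le \frac{e^{-x}\,\Pi^\alpha(k+n)}{\alpha}\,\mathsf P_\infty(T\le k+n)\le e^{-x}.\tag{7}
$$

**Theorem 1.** *Under C1, $\inf_{T\in\mathbb C(\alpha)}\mathsf{EDD}(T)\ge(1+o(1))\,n_\alpha$ as $\alpha\to0$.*

*Proof.* Fix $\delta\in(0,1)$ and let $n=\lfloor(1-\delta)n_\alpha\rfloor$. By C0, there is $\varepsilon>0$ such that $(1+2\varepsilon)\psi(n)\le\psi(n_\alpha-1)$ for small $\alpha$. By the definition of $n_\alpha$,
$$I\psi(n_\alpha-1)+H^\alpha(k+n)<|\log\alpha|.$$
Thus C1 gives $Z_n<|\log\alpha|-\varepsilon I\psi(n)$ with probability tending to one. By (7), $\mathsf P(T\le k+n)\to0$ uniformly over $\mathbb C(\alpha)$. Hence $\mathsf{EDD}(T)\ge(1+o(1))n$, and it remains to let $\delta\to0$. ∎

The next theorem bounds the cost of not knowing $\theta$. Its proof turns any feasible sequence into a faster one that uses $\theta$.

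**Theorem 2.** *Let the prior be fixed with $H(n)=O(\psi(n))$, and let $\psi(2x)=O(\psi(x))$ as $x\to\infty$. For every feasible sequence $\mathbf T$ there is a $W$-null set with the following property. If $\theta$ lies outside this set and C1, C2, C4 and C5 hold at $(k,\mathsf B,\theta)$, then*
$$
\overline{\mathcal R}_L(\mathbf T)\ge(\kappa-\sigma+o(1))\,\frac{n_L\log L}{L}.
$$

*Proof.* It suffices to treat one pair $(k,\mathsf B)$.

*Step 1: the null set.* For rational $a>0$, define the stopping time
$$
T_j^\theta=\begin{cases}T_j&\text{if }k<T_j<\infty\text{ and }LR_{\mathsf B,\theta}(k,T_j)>j^a\Lambda_{\mathsf B}(k,T_j),\\ \infty&\text{otherwise.}\end{cases}
$$
Put $\xi_j(\theta)=e^jj^a\,\mathsf{PFA}(T_j^\theta)$. Markov's inequality in $\theta$ and Fubini's theorem give $\int\xi_j\,dW\le1$. Therefore $\sum_j\xi_j(\theta)/(j\log^2(j+1))<\infty$ for all rational $a$, outside one $W$-null set. For such $\theta$,
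$$
\sum_{j\le L}\xi_j(\theta)=O(L\log^2L).\tag{8}
$$

*Step 2: the faster procedures.* Fix such a $\theta$. We may assume $\kappa>\sigma$. The hypotheses on $H$ and $\psi$ give $\psi(n_L)\asymp L$, so $\Psi(L)=O(n_L)$ by (4).

Choose $\varepsilon>0$ and a rational $a$ with $\sigma+3\varepsilon<a<\kappa$, and put $\Delta=\lfloor(a-\sigma-3\varepsilon)\log L\rfloor$. Call $l\in\{1,\dots,L\}$ *good* if $\mathsf{PFA}(T_l^\theta)\le e^{-l-\Delta-3}$. Let $\mathcal E$ be the set of integers in $[L/\log L,L]$ that are not good. Each $l\in\mathcal E$ has $\xi_l(\theta)>e^{-3}L^{\sigma+3\varepsilon}(\log L)^{-a}$. So (8) yields, for large $L$,
$$
|\mathcal E|\le L^{1-\sigma-2\varepsilon}.\tag{9}
$$

Let $\tau_j=k+\inf\{n\ge0:Z_n\ge j\}$. Then
$$
\mathsf{PFA}(\tau_j)\le e^{-j}\,\mathsf E_\infty[LR_{\mathsf B,\theta}(k,\tau_j);\ \tau_j<\infty]\le e^{-j},
$$
and $D(\tau_j)=O(\Psi(j))$ by (4) and (5). For $j\le L$, define
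$$
\widehat T_j=\min\Big\{\tau_{j+3},\ \min_{j+3\le l\le L}T_l,\ \min_{l\ge j-\Delta,\ l\text{ good}}T_l^\theta\Big\}.
$$
The false alarm probability of a minimum is at most the sum of the individual ones. Thus
$$\mathsf{PFA}(\widehat T_j)\le e^{-j-3}\Big(1+\frac2{1-e^{-1}}\Big)<e^{-j-1}<\alpha_j.$$

By (2) and the bound $D(\tau_{j+1})=O(\Psi(j))$, the differences between the infima of $\mathsf{EDD}$ and of $D$ over $\mathbb C(\alpha_j)$ are summable in $j$. Consequently,
$$
L\overline{\mathcal R}_L(\mathbf T)\ge\sum_{j\le L}[D(T_j)-D(\widehat T_j)]-O(1)=\sum_{n\ge0}\mathsf E[\widehat A_n-A_n]-O(1),\tag{10}
$$
where $A_n=\#\{j\le L:T_j\le k+n\}$ and $\widehat A_n=\#\{j\le L:\widehat T_j\le k+n\}$.

Let $U_n$ be the largest $j\le L$ with $T_j\le k+n$, or 0 if there is none. Then $A_n\le U_n$ and $\widehat A_n\ge U_n-3$. Also $\widehat A_n=L$ once $k+n\ge\tau_{L+3}$. The negative parts of the terms $\widehat A_n-A_n$ therefore have total expectation at most $3D(\tau_{L+3})=O(n_L)$.

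*Step 3: the gain.* Fix a small $\delta>0$ and put $n'=\lfloor\delta n_L/2\rfloor$. For $\delta n_L\le n\le(1-\delta)n_L$, consider the following events, where $c=c(\delta)>0$ is small:

- (a) $Z_{n'}\ge0$ and $Z_{n'}+cL\le Z_n\le(1-c)L$;
- (b) $U_t\le Z_t^++2\log L$ for $t=n'$ and $t=n$;
- (c) $\rho_t>a\log L$ for all $t\ge n'$;
- (d) the distance from $Z_n$ to $\mathcal E$ exceeds $\Delta+3+2\log L$.

Events (a)–(c) have probability tending to one, uniformly in $n$. For (a), note that $\lambda_t/\psi(t)\to I$ in probability by C1 and (5). By C0, both $\psi(n)-\psi(n')$ and $\psi(n_L-1)-\psi(n)$ exceed a fixed positive multiple of $L$. Moreover, $H$ is nondecreasing and $I\psi(n_L-1)+H(k+n)<L+1$. For (b), apply (7) with $x=2\log L$ and sum over $j\le L$. For (c), use C4 at time $n'$, where $\log\psi(n')\sim\log L$, and then Ville's inequality for the martingale $e^{-(\rho_t-\rho_{n'})}$.

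By (9), event (d) excludes at most $O(|\mathcal E|\log L)\le\psi(n_L)^{1-\sigma-\varepsilon}$ values of $\lfloor Z_n\rfloor$. By C5, its probability tends to one on average over $n$.

We claim that (a)–(d) imply $\widehat A_n\ge U_n+\Delta$ for large $L$. Suppose first that $U_n\le Z_n-\Delta-3$. Then $U_n+\Delta\le L$, and $\tau_{j+3}\le k+n$ for all $j\le U_n+\Delta$, which proves the claim in this case.

Otherwise, (a) and (b) give $|U_n-Z_n|\le\Delta+3+2\log L$. By (a), $L/\log L\le U_n\le L-\Delta$, so $U_n$ is good by (d). By (a) and (b), $U_n>U_{n'}$, and therefore $k+n'<T_{U_n}\le k+n$. Now (c) gives $T^\theta_{U_n}=T_{U_n}$. Thus $\widehat T_j\le k+n$ for all $j\le U_n+\Delta$, as claimed.

The right side of (10) is therefore at least $(1-2\delta-o(1))\,n_L\Delta-O(n_L)$. Let $\delta,\varepsilon\to0$ and $a\uparrow\kappa$. ∎

#### 2.4.4 False Alarm Probabilities and a Non-asymptotic Inequality

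None of the conditions C0–C5 is used in this subsection. Put $\Gamma_L=\sum_{j\le L}e^{-j}/c_j$.

**Lemma 1.** *We have $\widetilde T_\alpha\in\mathbb C(\alpha)$. The following statements hold both for the weights $v_n$ of Section 2.3 and for $v_n\equiv1$.*

*(a) The number $c_\alpha$ is well defined.*

*(b) Almost surely, $T_{\alpha,c}\le\inf\{n:c\,v_nS(n)>\Pi^\alpha(n)\}$. For every stopping time $T$,*
$$
\mathsf E_\infty\sum_{n\ge0}v_nS(n)\,\mathbb 1\{T\le n<T_{\alpha,c}\}\le\mathsf{PFA}_\alpha(T)/c.\tag{11}
$$

*(c) $\Gamma_L\le1+24\inf\{G(T):T\in\mathbb C(\alpha_{L+2})\}$.*

*For the procedure $T^*_\alpha$, moreover, $c_\alpha>\alpha/e$ and $\Gamma_L\le25$.*

*Proof.* For $T=\widetilde T_\alpha$, the likelihood ratio identity gives $\mathsf E_\infty\Pi^\alpha(T)\le\alpha\,\mathsf E_\infty[S(T);T<\infty]\le\alpha$.

(a) Comparison with the constant time $n$ gives $\mathsf{PFA}_\alpha(T_{\alpha,c})\le\Pi^\alpha(n)+c\sum_{t<n}v_t$. This is at most $\alpha$ if $n$ is large and then $c$ is small. If $\sum v_t\le1$, letting $n\to\infty$ gives $\mathsf{PFA}_\alpha(T_{\alpha,c})\le c$, so $c_\alpha>\alpha/e$.

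(b) Continuing beyond time $n$ costs at least $c\,v_nS(n)$ and saves at most $\Pi^\alpha(n)$. If the first assertion failed, truncating $T_{\alpha,c}$ at the stated time would strictly reduce $J_{\alpha,c}$. For (11), rearrange the inequality $J_{\alpha,c}(T_{\alpha,c})\le J_{\alpha,c}(T_{\alpha,c}\wedge T)$ and use
$$\mathsf{PFA}_\alpha(T_{\alpha,c}\wedge T)\le\mathsf{PFA}_\alpha(T_{\alpha,c})+\mathsf{PFA}_\alpha(T).$$

(c) Extend $G$ and $\mathsf{PFA}_j$ linearly to finite mixtures of stopping times. Let $g_j$ be the infimum of $G$ over mixtures with $\mathsf{PFA}_j\le\alpha_j$. These numbers are finite, and they are nondecreasing in $j$ by CP.

Suppose $c_j<1$, and put $c=ec_j$. By the maximality of $c_j$, we have $\mathsf{PFA}_j(T_{\alpha_j,c})>\alpha_j$. Let $\mu$ be a mixture with $\mathsf{PFA}_{j+2}(\mu)\le\alpha_{j+2}$. By CP, $\mathsf{PFA}_j(\mu)\le\alpha_{j+2}$. Hence some mixture $\mu'$ of $\mu$ and $T_{\alpha_j,c}$ has $\mathsf{PFA}_j(\mu')=\alpha_j$. Since $T_{\alpha_j,c}$ is a minimizer,
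$$
\alpha_j+cg_j\le J_{\alpha_j,c}(\mu')\le J_{\alpha_j,c}(\mu)\le\alpha_{j+2}+cG(\mu).
$$
Take the infimum over $\mu$ and use $\alpha_j-\alpha_{j+2}\ge e^{-j}(e^{-1}-e^{-2})$. This gives $e^{-j}/c_j\le12(g_{j+2}-g_j)$. These bounds sum to at most $24g_{L+2}$, and the indices with $c_j=1$ contribute at most 1. Finally, $G\le1$ when $\sum v_t\le1$. ∎

**Theorem 3.** *Let $\mathbf T$ be any feasible sequence.*

*(a) For all $(k,\mathsf B,\theta)$, all integers $m,L\ge1$ and all $\eta>0$,*
$$
\sum_{j=1}^L[D^m(T_j^*)-D^m(T_j)]\le(1+\eta)\sum_{n=0}^{m-1}(\mathsf E\rho_n^++b)+\Big(3+\frac1\eta\Big)m,\tag{12}
$$
*where $b=\log^+\big(\Gamma_L/(m\,v_{k+m}w_kp_{\mathsf B})\big)$. The same holds for $T_j^\circ$, with $v_n\equiv1$.*

*(b) For $W$-almost every $\theta$ and all $k,\mathsf B$, there is $C<\infty$ such that, for all $m\ge3$ and $L\ge1$,*
$$
\sum_{j=1}^L[D^m(T_j^*)-D^m(T_j)]\le Cm\log\log m.
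$$

*Proof.* Let $\Delta_n\ge0$ be integer-valued random variables. We have
$$
\mathbb 1\{T_j^*>k+n\}\le\mathbb 1\{T_{j+\Delta_n}>k+n\}+\mathbb 1\{T_{j+\Delta_n}\le k+n<T_j^*\}.
$$
For any numbers $f_j\in[0,1]$, we have $\sum_{j\le L}(f_{j+\Delta}-f_j)\le\Delta$. Applying this pathwise to $f_j=\mathbb 1\{T_j>k+n\}$ gives
$$
\sum_{j\le L}[D^m(T_j^*)-D^m(T_j)]\le\sum_{n<m}\mathsf E\Delta_n+\sum_{j\le L}\sum_{n<m}\mathsf P(T_{j+\Delta_n}\le k+n<T_j^*).\tag{13}
$$
By CP, $\mathsf{PFA}_j(T_{j+x})\le e^{-j-x}$ for integers $x\ge0$. Also $v_{k+n}S(k+n)\ge v_{k+m}w_kp_{\mathsf B}\,e^{\bar\lambda_n}$ for $n<m$. Hence (11) yields
$$
\sum_{j\le L}\sum_{n<m}\mathsf E_\infty\big[e^{\bar\lambda_n};\ T_{j+x}\le k+n<T_j^*\big]\le\frac{\Gamma_L\,e^{-x}}{v_{k+m}w_kp_{\mathsf B}}\le m\,e^{b-x}.\tag{14}
$$

(a) Take $\Delta_n=\lceil(1+\eta)(\rho_n^++b)\rceil$, which is $\mathscr F_{k+n}$-measurable. On $\{\Delta_n=x\}$, we have $\lambda_n\le\bar\lambda_n-b+x/(1+\eta)$. Split the double sum in (13) according to $x$, change the measure to $\mathsf P_\infty$, and apply (14). The double sum is then at most
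$$
m\sum_{x\ge0}e^{-\eta x/(1+\eta)}\le m(2+1/\eta).
$$
Since $\mathsf E\Delta_n\le(1+\eta)(\mathsf E\rho_n^++b)+1$, inequality (12) follows.

(b) For $s\ge1$, let $x_s=\lceil4\log s\rceil$ and
$$
Y_s(\theta)=\sum_{j\ge1}\sum_{n<2^s}\mathsf P_{k,\mathsf B,\theta}(T_{j+x_s}\le k+n<T_j^*).
$$
Fubini's theorem, (14) and $\Gamma_L\le25$ give $\int Y_s\,dW=O(2^ss^{-2})$. Thus $\sum_s2^{-s}Y_s(\theta)<\infty$ for almost every $\theta$. For $2^{s-1}<m\le2^s$, use (13) with $\Delta_n=x_s$. Its right side is at most $mx_s+Y_s(\theta)=O(m\log\log m)$. There are countably many pairs $(k,\mathsf B)$, so one null set serves for all of them. ∎

#### 2.4.5 Optimality of $T^\circ_\alpha$ for a Known Post-change Parameter

The hypothesis on the model in the next theorem follows from the uniform complete convergence assumed in [17, Theorem 3].

**Theorem 4.** *Let $\theta$ be known, and suppose that for every $\mathsf B\in\mathscr P$,*
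$$
\sum_n\sup_k\mathsf P_{k,\mathsf B,\theta}\{\log LR_{\mathsf B,\theta}(k,k+n)<I_{\mathsf B,\theta}\,\psi(n)/2\}<\infty.
$$
*Then $\overline{\mathcal R}_L(\mathbf T^\circ)\le O(\Psi(L)/L)+o(1)$ for all $k$ and $\mathsf B$. In particular, the mean regret is bounded if $\psi(n)=n$, and it tends to zero if $\psi(n)/n\to\infty$.*

*Proof.* If $\widetilde T_{L+2}>k+n$, then $\lambda_n<L+3+|\log(w_kp_{\mathsf B})|$. The hypothesis and (4) therefore give
$$
\mathsf E_{k,\mathsf B,\theta}(\widetilde T_{L+2}-k)^+\le C(1+|\log w_k|)^{a_0}\Psi(L),
$$
with $C$ independent of $k$ and $\mathsf B$. For $v_n\equiv1$ we have $G(T)=\sum_{k,\mathsf B}w_kp_{\mathsf B}\mathsf E_{k,\mathsf B,\theta}(T-k)^+$. So Lemma 1(c) gives $\Gamma_L=O(\Psi(L))$.

Now fix $k$ and $\mathsf B$. For $j\le L$ we have $1/c_j\le e^L\Gamma_L$. By Lemma 1(b), for large $L$ the event $\{T_j^\circ>k+n\}$ implies $\lambda_n<2L$. Put $m=\lceil\Psi(4L/I)\rceil$. Then $D(T_j^\circ)\le D^m(T_j^\circ)+o(1)$ uniformly in $j\le L$. In particular, $D(T_j^\circ)$ grows at most polynomially, so (3) applies.

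In (12), $\rho_n=0$ and $b=O(1)$, because $m\asymp\Psi(L)$. Take $\eta=1$ and let each $T_j$ approach the infimum of $\mathsf{EDD}$ over $\mathbb C(\alpha_j)$. By (2), we obtain $L\overline{\mathcal R}_L(\mathbf T^\circ)\le O(m)+o(L)$. ∎

#### 2.4.6 Optimality of $T^*_\alpha$ for an Unknown Post-change Parameter

Put $\Upsilon_L(\varepsilon)=\sum_{n\ge n_L}q_n(\varepsilon)$. Under C2, it tends to zero as $L\to\infty$.

**Lemma 2.** *Assume C2 and let $0<\varepsilon<1/2$. For small $\alpha$, all $\alpha'\ge\alpha$ and all $n\ge m_\alpha(\varepsilon)$, we have $\mathsf P(T^*_{\alpha'}>k+n)\le q_n(\varepsilon)$. Consequently, with $m=m_L(\varepsilon)$,*
$$
\sum_{j\le L}\mathsf{EDD}(T_j^*)\le\sum_{j\le L}D^m(T_j^*)+L\Upsilon_L(\varepsilon)+O(1).\tag{15}
$$
*The same holds for $\widetilde T_\alpha$. It also holds for $T_\alpha^{\rm SR}$ if $r$ and the prior are fixed and $H(n)=O(\log n)$.*

*Proof.* On $\{T^*_{\alpha'}>k+n\}$, Lemma 1 and CP give $v_{k+n}S(k+n)\le e\,\Pi^\alpha(k+n)/\alpha$. Hence
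$$
\bar\lambda_n\le|\log\alpha|-H^\alpha(k+n)+O(\log n)\le(1-2\varepsilon)I\psi(n)+O(\log n).
$$
For the two threshold rules, this bound follows directly from their definitions. Since $\log n=o(\psi(n))$, the first assertion follows. It shows that $D(T_j^*)$ grows at most polynomially in $j$, so (3) gives (15). ∎

We can now state the main result.

**Theorem 5.** *Assume CP and C0, and let C1 and C2 hold for all $(k,\mathsf B,\theta)$.*

*(i) For all $(k,\mathsf B,\theta)$, as $\alpha\to0$,*
$$
\mathsf{EDD}(T_\alpha^*)\sim\mathsf{EDD}(\widetilde T_\alpha)\sim\inf_{T\in\mathbb C(\alpha)}\mathsf{EDD}(T)\sim n_\alpha .
$$

*(ii) For every feasible sequence $\mathbf T$, for $W$-almost every $\theta$ and all $k,\mathsf B$,*
$$
\overline{\mathcal R}_L(\mathbf T^*)\le\overline{\mathcal R}_L(\mathbf T)+O\Big(\frac{n_L\log\log L}{L}\Big)+o(1).
$$

*(iii) At every $(k,\mathsf B,\theta)$ where C3 holds,*
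$$
\overline{\mathcal R}_L(\mathbf T^*)\le(\kappa+o(1))\,\frac{n_L\log L}{L}+o(1).
$$

*The final $o(1)$ in (ii) and (iii) can be omitted if $\Upsilon_L(\varepsilon)=O(1/L)$ for every $\varepsilon$.*

*Proof.* Fix $\delta>0$ and choose $\varepsilon$ as in (6).

(i) For both procedures, Lemma 2 gives $D\le m_\alpha(\varepsilon)+O(1)\le(1+\delta)n_\alpha+O(1)$. By the definition of $n_\alpha$, we have $\alpha/\Pi^\alpha(k)\le e^{-I\psi(n_\alpha-1)}\to0$. Now apply (2) and Theorem 1, and let $\delta\to0$.

(ii) Let $m=m_L(\varepsilon)$. Then $m=O(n_L)$ and $\log\log m=O(\log\log L)$. Combine (15), Theorem 3(b) and $D^m(T_j)\le\mathsf{EDD}(T_j)$.

(iii) The process $\rho_n^+$ is a convex function of the martingale $e^{-\rho_n}$, so $\mathsf E\rho_n^+$ is nondecreasing in $n$. For $m=m_L(\varepsilon)$, we have $\psi(m-1)=O(L)$. Thus C3 gives $\max_{n<m}\mathsf E\rho_n^+\le(\kappa+o(1))\log L$. Since $\Gamma_L\le25$, the number $b$ in (12) is $O(\log\log L)$.

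Apply (12) with $\eta=\delta$, letting each $T_j$ approach the infimum of $\mathsf{EDD}$ over $\mathbb C(\alpha_j)$. Together with (6) and (15), this gives
$$
\overline{\mathcal R}_L(\mathbf T^*)\le\big((1+\delta)^2\kappa+o(1)\big)\frac{n_L\log L}L+\Upsilon_L(\varepsilon).
$$
Since $\delta$ is arbitrary, (iii) follows. In both (ii) and (iii), the additive remainder is $\Upsilon_L(\varepsilon)$, which proves the last assertion. ∎

**Remark 1.** Part (i) uses CP only through $n_\alpha\to\infty$, so it holds for all $\alpha$-dependent priors with this property. It gives the formula $n_\alpha\sim\Psi(|\log\alpha|/I)$ of [17] whenever
$$H^\alpha\big(k+\lceil\Psi(|\log\alpha|/I)\rceil\big)=o(|\log\alpha|).$$
For $\psi(x)\ge x$, this covers fixed heavy-tailed priors and geometric priors with a vanishing parameter.

Condition $\mathbf{CP}_1$ of [17] alone does not suffice for that formula, because it takes the limit in $n$ first. For example, let $\psi(n)=n$ and $\Pi^\alpha(n)=(1-\alpha^2)e^{-n}+\alpha^2(n+1)^{-2}$. Then $\mathbf{CP}_1$ holds with $\beta_\alpha=0$, but $n_\alpha\sim|\log\alpha|/(I+1)$.

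The threshold rules satisfy a bound of the same order as in (iii).

**Theorem 6.** *Let the prior be fixed, and assume C2 and C3. Then*
$$
\overline{\mathcal R}_L(\widetilde{\mathbf T})\le(\kappa+1+o(1))\,\frac{n_L\log L}L+o(1).
$$
*If also $r$ is fixed, $\bar\nu<\infty$ and $H(n)=O(\log n)$, then $\overline{\mathcal R}_L(\mathbf T^{\rm SR})\le O(n_L\log L/L)+o(1)$.*

*Proof.* Let $T'$ be either rule at level $\alpha$, and put $u=|\log\alpha|$. For $n\ge1$, the event $\{T'>k+n\}$ implies $Z_n<u+\rho_n+h_n$. Here $h_n=|\log(w_kp_{\mathsf B})|$ for $\widetilde T_\alpha$, and $h_n=\log^+((r+\bar\nu)/p_{\mathsf B})+H(k+n)$ for $T_\alpha^{\rm SR}$. By (7), every $T\in\mathbb C(\alpha)$ satisfies
$$
\mathsf P(T'>k+n)-\mathsf P(T>k+n)\le e^{-x}+\mathsf P\{u-x\le Z_n<u+\rho_n+h_n\}.\tag{16}
$$
For $n=0$, the left side is at most $\alpha/\Pi(k)$ by (1).

Take $x=\log L$ and sum (16) over $\alpha=\alpha_1,\dots,\alpha_L$. On each path, the last event occurs for at most $\rho_n^++h_n+x+2$ of these levels. The sum is therefore at most $\mathsf E\rho_n^++h_n+\log L+3$. Now sum over $n<m_L(\varepsilon)$ and conclude as in Theorem 5(iii). On this range, $h_n=O(1)$ for the first rule and $h_n=O(\log L)$ for the second. ∎

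#### 2.4.7 The Case of Independent Streams

Suppose the streams are independent, stream $i$ has its own parameter $\theta_i$, and $W$ is a product measure. Then $\lambda_n$, $\bar\lambda_n$ and $\rho_n$ are sums over $i\in\mathsf B$ of their single-stream versions. By union bounds and the subadditivity of $x^+$, conditions C1–C4 for the individual streams imply C1–C4 for $\mathsf B$, with
$$
I=\sum_{i\in\mathsf B}I_i,\qquad \kappa=\sum_{i\in\mathsf B}\kappa_i .
$$
Thus only the affected streams enter the leading term in Theorem 5(iii), although they are unknown to the procedure.

## 3 Examples

In the first two examples, the prior is fixed and $H(n)=O(\psi(n))$. The set $\Theta$ is a product of open sets, and $W$ is a product of measures with bounded, continuous, positive densities. Both examples use the following lemma.

**Lemma 3.** *Suppose that $LR_{\mathsf B,\vartheta}$ depends on $d$ coordinates of $\vartheta$. Let $y\in\mathbb R^d$ be the corresponding part of $\vartheta-\theta$, and suppose that*
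$$
\log LR_{\mathsf B,\vartheta}(k,k+n)=\lambda_n+y^\top M_n-\tfrac12y^\top F_ny.
$$
*Assume that, under $\mathsf P$, the variable $\lambda_n$ and the entries of $M_n$ and $F_n$ are polynomials of degree at most two in jointly Gaussian variables, with variances $O(\psi(n))$. Assume also that $\mathsf E\lambda_n\sim I\psi(n)$, that $\mathsf EM_n=0$, and that $\mathsf EF_n/\psi(n)$ has a positive definite limit.*

*Then C1–C4 hold with $\kappa=d/2$. Moreover, $q_n(\varepsilon)$ and $\mathsf P\{\rho_n>(d+1)\log\psi(n)\}$ are $O(\psi(n)^{-s})$ for every $s$.*

*Proof.* For Gaussian polynomials of degree at most two, the $L^s$ norm is at most $C_s$ times the $L^2$ norm [7, Theorem 5.10]. Hence $\mathsf P\{|\lambda_n-I\psi(n)|>\varepsilon\psi(n)\}=O(\psi(n)^{-s})$ for every $s$, which gives C1.

Apply Jensen's inequality to the part of the mixture where $|y|\le\delta$, for small $\delta$. This gives
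$$
\rho_n\le d\,|\log\delta|+C+\zeta,
$$
where $\zeta$ is the $W$-average of $\frac12y^\top F_ny-y^\top M_n$ over that ball. We have $|\mathsf E\zeta|\le C\delta^2\psi(n)$ and $\|\zeta-\mathsf E\zeta\|_s\le C_s\delta\sqrt{\psi(n)}$. A small fixed $\delta$ gives the bound on $q_n(\varepsilon)$, and hence C2. The choice $\delta=\psi(n)^{-1/2}$ gives C3, and $\delta=1/\psi(n)$ gives the tail bound for $\rho_n$.

When $F_n$ is positive definite, bounding the density of $W$ and integrating over all of $\mathbb R^d$ gives
$$
e^{-\rho_n}\le C(\det F_n)^{-1/2}\exp\big(\tfrac12M_n^\top F_n^{-1}M_n\big).
$$
The matrix $F_n/\psi(n)$ converges in probability to a positive definite limit, and the exponent is bounded in probability. This proves C4. ∎

### 3.1 Changes in the Means of Non-stationary Autoregressive Streams

Following [17, Sec. 3.1], let
$$
X_n(i)=\theta_is_n(i)\,\mathbb 1\{n>\nu,\ i\in\mathsf B\}+\xi_n(i),\qquad\theta_i>0.
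$$
The noises are independent stable Gaussian AR($p$) processes with known coefficients $\varrho_{i,l}$, unit innovation variances and zero initial values. Let $\psi$ be regularly varying with index $\gamma>0$. Assume $s_n(i)>0$ and $s_n(i)\sim a_i\sqrt{\psi(n)/n}$ with $a_i>0$. Put $d=|\mathsf B|$.

**Corollary 1.** *(a) For almost every $\theta$ and all $k,\mathsf B$,*
$$
\overline{\mathcal R}_L(\mathbf T^*)\sim K\,\frac{n_L\log L}L,\qquad K=\frac{d-1}2+\min\Big(\frac12,\frac1\gamma\Big).
$$
*Every feasible sequence has mean regret at least $(K+o(1))\,n_L\log L/L$ for almost every $\theta$.*

*(b) If $\psi(n)/(n\log n)\to\infty$, then $\mathcal R_\alpha(\widetilde T_\alpha)\to0$ as $\alpha\to0$ for all $(k,\mathsf B,\theta)$. The same holds for $T_\alpha^{\rm SR}$ under the conditions of Theorem 6. If $\psi(n)=O(n\log n)$, no family $T_\alpha\in\mathbb C(\alpha)$ has vanishing regret on a set of $\theta$ of positive measure.*

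*Proof.* *Verification of the conditions.* Let $\widetilde X_t(i)$ and $\widetilde s_t(i)$ be the AR residuals of $X_t(i)$ and of $s_t(i)\mathbb 1\{t>k\}$. Then $\widetilde s_t(i)\sim(1-\sum_l\varrho_{i,l})\,s_t(i)$, and the factor is nonzero by stability. By Karamata's theorem,
$$
e_n(i):=\sum_{t=k+1}^{k+n}\widetilde s_t(i)^2\sim Q_i\psi(n),\qquad Q_i>0.
$$
For $i\in\mathsf B$, set
$$Y_n(i)=e_n(i)^{-1/2}\sum_{t=k+1}^{k+n}\widetilde s_t(i)\widetilde X_t(i),\qquad \mu_n(i)=\theta_i\sqrt{e_n(i)}.$$
The vector $Y_n\in\mathbb R^d$ is standard normal under $\mathsf P_\infty$ and is shifted by $\mu_n$ under $\mathsf P$. Also $\lambda_n=\mu_n^\top Y_n-|\mu_n|^2/2$. Lemma 3 applies with $F_n=\operatorname{diag}(e_n(i))$ and $I=\frac12\sum_{i\in\mathsf B}\theta_i^2Q_i$. Since $\psi(n_L)\asymp L$, it also gives $\Upsilon_L(\varepsilon)=O(1/L)$.

For $\delta m\le n\le m$, the variables $Z_n$ are normal with variances of order $\psi(m)$. Their means increase by at least $c_\delta\psi(m)/m$ at each step. Summing the Gaussian densities gives
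$$
\sup_z\sum_{\delta m\le n\le m}\mathsf P(z\le Z_n<z+1)\le C_\delta\Big(\frac1{\sqrt{\psi(m)}}+\frac m{\psi(m)}\Big).\tag{17}
$$
Since $m=\psi(m)^{1/\gamma+o(1)}$ and $\delta$ is arbitrary, C5 holds with $\sigma=(1/2-1/\gamma)^+$.

*Part (a).* Theorem 2 gives the lower bound, because $d/2-\sigma=K$. For $\gamma\le2$, Theorem 5(iii) gives the upper bound.

Let $\gamma>2$ and fix $k,\mathsf B$. We construct a competitor to which Theorem 3(b) can be applied. Define $r_{j,n}\ge0$ by
$$
\mathsf P_\infty(|Y_n|\ge r_{j,n})=\min\{1,\ \alpha_jv_n/\Pi(k+n)\},
$$
and let $T_j=k+\inf\{n\ge1:|Y_n|\ge r_{j,n}\}$. This sequence does not depend on $\theta$, and $\mathsf{PFA}(T_j)\le\alpha_j\sum_nv_n\le\alpha_j$.

Let $\bar\Phi$ be the standard normal tail. The chi distribution satisfies $\mathsf P_\infty(|Y_n|\ge z)\le C(1+z)^{d-1}\bar\Phi(z)$ for $z\ge0$. Put $m=m_L(\varepsilon)$. For $j\le L$ and $1\le n<m$, we have $r_{j,n}^2=O(L)$. Hence, whenever $r_{j,n}>0$,
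$$
\bar\Phi(r_{j,n})\ge\frac{\alpha_{j+\Delta}}{\Pi(k+n)},\qquad\text{where }\Delta=\Big\lceil\frac{d-1}2\log L+|\log v_m|+C'\Big\rceil\sim K\log L.
$$
By (1) and the Neyman–Pearson lemma, every $T\in\mathbb C(\alpha_{j+\Delta})$ then satisfies
$$
\mathsf P(T\le k+n)\le\bar\Phi(r_{j,n}-|\mu_n|)\le\mathsf P(|Y_n|\ge r_{j,n})\le\mathsf P(T_j\le k+n).
$$
The inequality between the extreme terms is trivial if $r_{j,n}=0$.

Write $V_j=\inf_{T\in\mathbb C(\alpha_j)}D^m(T)\in[0,m]$. Using (1) for the term $n=0$, we have shown that $D^m(T_j)\le V_{j+\Delta}+e^{-j}/\Pi(k)$. Therefore
$$\sum_{j\le L}[D^m(T_j)-V_j]\le m\Delta+O(1).$$
Theorem 3(b), (15) and (6) now give the upper bound for $\mathbf T^*$ at almost every $\theta$.

*Part (b).* Put $u=|\log\alpha|$ and $m=m_\alpha(1/4)$, so that $\psi(m)\asymp u$. By Lemma 2 and (2), the regret is at most $o(1)$ plus the sum over $1\le n<m$ of the right side of (16). Take $x=2\log m$.

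Choose $\delta$ so small that $\mathsf EZ_n\le u/2$ for $n\le\delta m$. As these variables have variances $O(u)$, their probabilities in (16) sum to at most $me^{-cu}\to0$. For $\delta m<n<m$, Lemma 3 gives $\rho_n+h_n\le C\log u$ outside events of total probability $o(1)$. By (17), the regret is at most
$$
O\big((u^{-1/2}+m/u)\log u\big)+o(1).
$$
Since $m\log u/u\asymp m\log m/\psi(m)$, this tends to zero when $\psi(n)/(n\log n)\to\infty$.

If $\psi(n)=O(n\log n)$, then $n_L\log L/L$ is bounded away from zero. Vanishing regret would give vanishing mean regret, which contradicts (a). ∎

For the signal $s_n(i)=n^{1.1}$ used in the simulations of [17], we have $\gamma=3.2$ and $K=d/2-3/16$.

### 3.2 Changes in the Spectrum of Autoregressive Streams

Following [17, Sec. 3.2], let the streams be independent Gaussian AR($p$) processes with unit innovation variances and zero initial values. For $i\in\mathsf B$, the coefficient vector changes from $\theta_i^*$ to an unknown $\theta_i\ne\theta_i^*$, and both vectors are stable. Here $\psi(n)=n$ and
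$$I=\frac12\sum_{i\in\mathsf B}(\theta_i-\theta_i^*)^\top\mathrm F_i(\theta_i)(\theta_i-\theta_i^*),$$
where $\mathrm F_i(\theta_i)$ is the stationary post-change covariance matrix of $p$ consecutive observations.

**Corollary 2.** *Let $H(n)/n\to\beta\in[0,\infty)$. For almost every $\theta$ and all $k,\mathsf B$,*
$$
\overline{\mathcal R}_L(\mathbf T^*)\sim\frac{p\,|\mathsf B|}{2(I+\beta)}\log L.
$$
*No feasible sequence has a smaller constant on a set of $\theta$ of positive measure.*

*Proof.* The LLR has the form required in Lemma 3, with $d=p|\mathsf B|$. In each affected stream, $M_n$ is the sum of the lag vectors multiplied by the innovations, and $F_n$ is the sum of the outer products of the lag vectors. Stability makes the covariances decay geometrically in the lag and converge geometrically to their stationary values. Isserlis' formula then gives variances $O(n)$, and $\mathsf EF_n/n$ converges to the block-diagonal matrix with blocks $\mathrm F_i(\theta_i)>0$. So Lemma 3 applies. The same estimates show that $\lambda_{n+\ell}-\lambda_n$ has mean $I\ell+O(1)$ and variance $O(\ell)$, uniformly in $n$.

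To verify C5, call $n$ *regular* if $\lambda_{n+t}\ge\lambda_n+1$ for all $t\ge\ell$. By Ville's inequality,
$$
\mathsf P(n\text{ is not regular})\le\mathsf P(\lambda_{n+\ell}-\lambda_n<x+1)+e^{-x}.
$$
With $x=I\ell/2$, this tends to zero as $\ell\to\infty$, uniformly in $n$. Since $H$ is nondecreasing, at most $\ell$ regular times share the same value of $\lfloor Z_n\rfloor$. The average in C5 is thus at most $\ell|\mathcal E|/m+\sup_n\mathsf P(n\text{ is not regular})$. Hence C5 holds with $\sigma=0$.

Finally, $n_L\sim L/(I+\beta)$, and Theorems 2 and 5(iii) give the result. ∎

### 3.3 A Model in Which Averaging Is Necessary

**Proposition 1.** *Let $\ell_s\le4^s$ be positive integers with $\ell_s\to\infty$ and $\ell_s=o(4^s)$. There is a two-stream model with known distributions, $\psi(n)=n$ and $\Pi(n)=(n+1)^{-2}$, in which the normalized LLR converges uniformly completely, with the following property. For large $s$, there is a level $\alpha$ with $|\log\alpha|\sim4^s\log2$ at which every $T\in\mathbb C(\alpha)$ has regret at least $\ell_s/4$ for $k=0$ and one of the sets $\mathsf B=\{1\},\{2\}$.*

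Since $\ell_s/4^s$ may tend to zero arbitrarily slowly, the factor $1+o(1)$ in [17] cannot be given a rate at all levels, whatever procedure is used. By Theorem 4, the mean regret of $\mathbf T^\circ$ in the same model is bounded.

*Proof.* Before the change, all observations are independent fair bits. Call an integer $t\ge1$ *active* unless it lies in some interval $(4^s,4^s+\ell_s]$. In the affected stream, the observation at time $\nu+t$ equals 0 with probability $2^{-t-3}$ if $t$ is active, and is fair otherwise. The observations remain independent.

Let $a(n)\sim n$ be the number of active $t\le n$. Let $Y$ be the sum of $t+3$ over the active $t$ at which the affected stream shows a zero. Then $\mathsf EY<1$, $\mathsf P(Y>0)\le1/8$, and
$$
(a(n)-Y)\log2+\log(7/8)\le\lambda_n\le a(n)\log2.
$$
The law of $\lambda_n$ does not depend on $k$. Hence $\lambda_n/n\to\log2$ uniformly completely.

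Put $t_s=4^s$, $\alpha=\frac87\,2^{-a(t_s)}\Pi(t_s)$ and $k=0$. For each $\mathsf B$, the time $\tau=\inf\{n:Z_n\ge|\log\alpha|\}$ belongs to $\mathbb C(\alpha)$, by the computation made for $\tau_j$ in Theorem 2. At least one third of every initial segment of the integers after $t_s+\ell_s$ is active. Thus $\tau\le t_s+(\ell_s+3Y)\mathbb 1\{Y>0\}$, and the minimal delay for each $\mathsf B$ is at most $t_s+\ell_s/8+3$.

Now let $T\in\mathbb C(\alpha)$, and index the two alternatives by $i=1,2$. For $n<t_s$, (1) gives $\mathsf P_i(T\le n)\le\frac87\,2^{a(n)-a(t_s)}$. These bounds have sum $O(1)$, because all integers in $(t_s/2,t_s]$ are active.

For $t_s\le n<t_s+\ell_s$, write the sum of the two likelihood ratios $LR_1,LR_2$ at time $n$ as their maximum plus their minimum. This gives
$$
\mathsf P_1(T\le n)+\mathsf P_2(T\le n)\le\frac{2^{a(t_s)}\alpha}{\Pi(n)}+\mathsf E_\infty\sqrt{LR_1LR_2}=\frac87+o(1).
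$$
Here the expectation tends to zero because it is a product of $2a(t_s)$ Hellinger affinities that are bounded away from 1. Therefore $\mathsf E_1T+\mathsf E_2T\ge2t_s+(6/7-o(1))\ell_s$. The two regrets sum to at least $(6/7-1/4-o(1))\ell_s$, which exceeds $\ell_s/2$ for large $s$. ∎

## 4 Concluding Remarks and Future Challenges

### 4.1 Remarks

1. The general higher-order results are averages over the false alarm level, and Proposition 1 shows that this cannot be avoided under the hypotheses of [17]. Results at every level need local information about the LLR, such as (17).

2. Computing $T^*_\alpha$ or $T^\circ_\alpha$ requires solving an optimal stopping problem. The rule $\widetilde T_\alpha$ is as easy to compute as the SR rule of [17]. Its guaranteed constant is $\kappa+1$ instead of $\kappa$.

3. The exceptional sets in Theorems 2 and 5(ii) cannot be removed, since a competitor may be tuned to a single value of $\theta$.

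### 4.2 Future Challenges

1. The factor $\log\log L$ in Theorem 5(ii) comes from the weights $v_n$ and from the union over dyadic horizons. We do not know whether it is necessary.

2. The asymptotic results are for fixed $k$ and $N$. Inequality (12) is explicit in $w_k$ and $p_{\mathsf B}$, so it also applies to late changes and to many streams. We have not proved matching lower bounds in those regimes.
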